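# Learning Item Locations from One Pairwise Comparison per User: Parametric Rates in Fixed Dimension under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a population of ideal points from one comparison per user need the items to be embedded in advance. We study how accurately, and how efficiently, the embedding can be learned from the same answers. There are $m$ items at unknown locations, drawn from a density bounded above and below on a convex body of known, fixed dimension $d\ge2$. Each of $N$ users compares one random pair. The ideal points follow an arbitrary unknown distribution with bounded support, and are perturbed by spherical Gaussian noise whose level is bounded above and below. Suppose that $N/(m\log m)\to\infty$ and that $N$ is at most polynomial in $m$. We give a polynomial-time estimator that, for a small enough tuning constant, recovers the items up to a similarity with root mean squared error $O_P(\sqrt{m/N})$. It also recovers the distribution of the perturbed ideal points consistently in total variation. The rate is optimal for $d\ge3$, and optimal within a factor $\sqrt{\log m}$ for $d=2$, even among estimators that are given the population.

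## 1 INTRODUCTION

In the ideal point model (Coombs, 1950), items and users are points of $\mathbb R^d$, and a user who is shown two items chooses the closer one. Tatli, Chen and Vinayak (2024) asked what can be learned about a heterogeneous population when each user answers only one such query. The question is relevant whenever answers cannot be linked to individuals. If the items are known, each pair measures the mass of the population on one side of a known hyperplane, and the problem is linear.

Tatli et al. list the need for known items as a limitation, because distances in a pretrained representation may not be the distances that drive choices. They propose learning an unknown metric together with the population, without locating individual users. We consider the stronger version in which there is no representation at all. The learner sees only records of the form "item $i$ was preferred to item $j$".

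Both the hyperplanes and the measure are now unknown. Moving the items changes the win rates, but changing the population might undo the effect. Since the population is nonparametric, even an approximate cancellation could make accurate estimation impossible. The fitting problem is also nonconvex, and when $N\ll m^2$ most pairs are never queried.

**Goal:** Determine the accuracy with which unknown items can be located from one comparison per user, and attain it in polynomial time.

**Our contribution:** We work in fixed dimension $d\ge2$, with random items, a bounded population and Gaussian noise (Assumption 1), and with $m\log m\ll N\le m^{O(1)}$.

- We prove that, near the truth and up to a polynomially small remainder, the error in the items is at most a constant times the error in the win rates (Theorem 5.1).
- We give a polynomial-time estimator that locates the items at the rate $\sqrt{m/N}$ and consistently recovers the distribution of perturbed ideal points (Theorem 5.2).
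- We prove a lower bound that matches for $d\ge3$, and up to $\sqrt{\log m}$ for $d=2$ (Theorem 5.3). It holds even if the population is known. For $d\ge 3$, not knowing the population therefore costs only a constant factor.

## 2 PROBLEM SETUP

The items $x_1,\dots,x_m\in\mathbb R^d$ are i.i.d. with an unknown density $\rho$. Each user has an ideal point $u$ and a noise level $\sigma$, with $(u,\sigma)$ drawn independently from an unknown distribution $P$. The user receives a uniformly random ordered pair $(i,j)$ of distinct indices. The answer is $Y=1$ if $u+\sigma g$ is closer to $x_i$ than to $x_j$, and $Y=0$ otherwise, where $g\sim\mathcal N(0,I)$. The learner observes $N$ triples $(i,j,Y)$.

Let $\Theta_L=\{(u,\sigma):|u|\le L,\ 1/L\le\sigma\le L\}$.

**Assumption 1.** The dimension $d\ge2$ and a constant $R\ge1$ are known. The distribution $P$ is supported in $\Theta_R$. The density $\rho$ is supported on a convex body $\Omega$ with $B(0,1/R)\subseteq\Omega\subseteq B(0,R)$, and $1/R\le\rho\le R$ on $\Omega$. Coordinates are chosen so that $\int x\,d\rho=0$ and $\int|x|^2d\rho=1$.

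We call the law $\mu$ of $u+\sigma g$ the *population*. Equivalently, the answers are noiseless and $\mu$ is an arbitrary mixture of spherical Gaussians with parameters in $\Theta_R$.

**Win rates.** An oriented hyperplane is a pair $h=(\theta,t)\in\mathbb S^{d-1}\times\mathbb R$. The mass on its negative side is
$$Q(\theta,t)=\mu\{v:\theta\cdot v<t\}=\int\Phi\Big(\frac{t-\theta\cdot u}{\sigma}\Big)dP(u,\sigma),\tag{1}$$
where $\Phi$ is the standard normal distribution function. By the Cramér–Wold theorem, $Q$ determines $\mu$. Let $\mathcal Q_L$ be the set of functions (1) with mixing distribution supported in $\Theta_L$.

The bisector of $a\ne b$, and the rate at which $a$ wins against $b$, are
$$h(a,b)=\Big(\frac{b-a}{|b-a|},\ \frac{|b|^2-|a|^2}{2|b-a|}\Big),\qquad q(a,b)=Q(h(a,b)).$$
We set $q(a,a)=1/2$. Other populations are denoted in the same way, so that $\mu'$, $Q'$ and $q'$ correspond.

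**Errors.** A *similarity* is a map $x\mapsto\kappa Ox+v$ with $\kappa>0$ and $O$ orthogonal. Applying one to both the items and the population leaves the answers unchanged. The infinitesimal similarities form the space
$$\mathfrak s=\{x\mapsto\kappa x+\Sigma x+v:\ \kappa\in\mathbb R,\ \Sigma^\top=-\Sigma,\ v\in\mathbb R^d\}.$$
For a configuration $y=(y_1,\dots,y_m)$, put $\|y\|^2=m^{-1}\sum_i|y_i|^2$. Fix the open ball $B=B(0,1/(2R))$ and the number $\delta=1/(8R)$. Let $\mathcal K$ be the set of hyperplanes that meet $(\Omega+\bar B)/2$, and let $\|\cdot\|_{\mathcal K}$ be the norm of $L^2(\mathcal K,d\theta\,dt)$. Constants $c,C>0$ may depend on the model, but never on $m$ or $N$.

## 3 RELATED WORKS

The closest work is that of Tatli et al. (2024). For known items, they study the masses of the regions cut out by finitely many bisectors, and show that these are in general not identifiable when $d\ge2$. In our setting the number of items grows, which is why consistency is possible. Jamieson and Nowak (2011) and Massimino and Davenport (2021) study a single user among known items. The latter also add Gaussian noise to the signed distance from the bisector.

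Xu and Davenport (2020) and Canal et al. (2022) learn a Mahalanobis metric on known features together with individual ideal points. Wang, So and Vinayak (2024) show that, for generic items and unrestricted ideal points, $d$ or fewer comparisons per user reveal nothing about the metric. Our users are sampled from a common distribution, so that obstruction does not apply.

Learning both items and users is known as unfolding. Zinnes and Griggs (1974) and De Soete, Carroll and DeSarbo (1986) fit Gaussian unfolding models to paired comparisons by maximum likelihood. Our noise is the spherical case of the "wandering ideal point" in the latter paper. Chen, Ying and Zhang (2021) analyze unfolding with many responses per individual. Arias-Castro, Berenfeld and Kane (2023) prove asymptotic uniqueness up to similarity when each individual ranks the items. We follow their strategy, which goes back to Shepard (1966), of first studying a continuum of items. For linear utilities and known features, Ge et al. (2026) show that one comparison per voter does not identify the second moment of the population. We know of no published rate for unknown items and a nonparametric population of ideal points with one answer per user.

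Several of our tools are classical. Lemma 2 combines Dupin's theorem on floating bodies (see Nagy, Schütt and Werner, 2019) with the invariance of phase volume under billiard reflection. The spectral step follows the approach of Chatterjee (2015). The least squares bound is a localization argument as in Bartlett, Bousquet and Mendelson (2005). The lower bound uses the covering mixture of Yang and Barron (1999).

## 4 CONTINUUM SETTING

We first suppose that every point of $\Omega$ is an item and that the win rates are exact. All proofs are in Appendix B.

**Identifiability:** The following statement is used to initialize the estimator.

**Proposition 1.** *Let $Q,Q'\in\mathcal Q_L$, and let $\varphi:\Omega\to\mathbb R^d$ be any injective map such that $q'(\varphi(a),\varphi(b))=q(a,b)$ for all distinct $a,b\in\Omega$. Then $\varphi$ is the restriction of a similarity that carries $\mu$ to $\mu'$.*

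**First-order identifiability:** Uniqueness gives no rate. Moving the items along a vector field $\xi$ changes the win rates, to first order, by
$$Dq[\xi](a,b)=\nabla_aq(a,b)\cdot\xi(a)+\nabla_bq(a,b)\cdot\xi(b).$$
Changing the population changes them by a function of $h(a,b)$. The next result shows that these two effects cancel only for similarities. It places no restriction on the function of $h$, which is what allows a nonparametric population.

**Proposition 2.** *Let $Q\in\mathcal Q_L$ and let $\xi$ be a smooth vector field on $\Omega$. Suppose that $Dq[\xi](a,b)$ equals a function of $h(a,b)$ almost everywhere on $\{a\in\operatorname{int}\Omega,\ b\in B,\ |a-b|>\delta\}$. Then $\xi\in\mathfrak s$.*

The proof shows that the strain of $\xi$ is invariant under a family of reflections. These are the reflections of billiards played inside the halfspace depth regions of $\mu$. As the regions are bounded, the strain along each ray is bounded. An analysis at infinity then shows that it is constant.

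## 5 FINITE SAMPLE SETTING

**Stability:** Call $x_1,\dots,x_m$ *well spread* if $\Omega$ has a measurable partition into sets $\Omega_i$ of $\rho$-mass $1/m$ with $|a-x_i|\le m^{-1/(2d)}$ for all $a\in\Omega_i$. García Trillos and Slepčev (2015, Theorem 1.1) consider i.i.d. points from a density bounded above and below on a bounded connected Lipschitz domain, with $d\ge2$. They show that, with probability tending to one, such a partition exists with distances at most $C(\log m)^{3/4}m^{-1/d}$. Our items are therefore well spread with probability tending to one. Define
$$\Delta(y,Q')^2=\frac1{m^2}\sum_{i,j:\ |x_i-x_j|\ge\delta/2}\big(q'(y_i,y_j)-q(x_i,x_j)\big)^2 .$$

**Theorem 5.1.** *(Local stability) Under Assumption 1, for every $A>1$ there are $\tau_1,C,m_0>0$ with the following property. Let $m\ge m_0$ and let $x$ be well spread. Suppose that configurations $y,y^0$ and a function $Q'\in\mathcal Q_{3R}$ satisfy*
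$$\max_i|y_i-x_i|\le\tau_1,\qquad\max_i|y^0_i-x_i|\le\tau_1,\qquad\sup_{\mathcal K}|Q'-Q|\le\tau_1,$$
*and that $\sum_i(y_i-x_i)\cdot V(y_i^0)=0$ for all $V\in\mathfrak s$. Then*
$$\|y-x\|+\|Q'-Q\|_{\mathcal K}\le C\,\Delta(y,Q')+m^{-A}.$$

**Estimator:** Split the users into three groups of size $n=\lfloor N/3\rfloor$, and fix a tuning constant $\tau>0$.

*Step 1 (spectral estimate).* From the first group, form the matrix $W=\frac{m(m-1)}n\sum Y e_ie_j^\top$. Let $\hat W$ be its best approximation of rank at most $r=\lfloor(n/(m\log m))^{1/2}\rfloor$.

*Step 2 (anchors).* Choose $k=\lceil\sqrt{\log m}\,\rceil$ items at random as anchors. Take grids of mesh $k^{-4}$ in $B(0,2R)$ and in $\Theta_{2R}$. By exhaustive search, minimize the average of $(q'(y_i,y_j)-\hat W_{ij})^2$ over pairs of distinct anchors. Here $Q'$ ranges over equally weighted mixtures of $k$ grid Gaussians, and the anchor positions range over grid points with
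$$|\operatorname{avg}_iy_i|\le k^{-1/4},\qquad\big|\operatorname{avg}_i|y_i|^2-1\big|\le k^{-1/4},\qquad\operatorname{avg}_{i\ne j}|y_i-y_j|^{-1}\le\Lambda,\tag{2}$$
where $\Lambda=2+2R\int_{|v|\le1}|v|^{-1}dv$. Call the minimizing function $Q^0$.

*Step 3 (placement).* Place every item $i$ at a grid point $\tilde y_i$ that minimizes $\operatorname{avg}_j(q^0(\cdot,y_j)-\hat W_{ij})^2$, where $j$ runs over the anchors. Then let $y_i^0$ be a grid point that minimizes $\sum(Y-q^0(\cdot,\tilde y_j))^2$, summed over the records $(i,j,Y)$ of the second group with first index $i$.

*Step 4 (refinement).* Let $\mathcal E=\{(i,j):|y_i^0-y_j^0|\ge\delta/4\}$. Let $\mathcal C$ be the convex set of pairs $(y,Q')$ such that:

- every coordinate of $y-y^0$ lies in $[-\tau,\tau]$;
- $\sum_i(y_i-y_i^0)\cdot V(y_i^0)=0$ for all $V\in\mathfrak s$;
- $Q'$ is a mixture over a grid of mesh $1/N$ in $\Theta_{2R}$;
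- $|Q'-Q^0|\le\tau$ on a $1/N$-net of the hyperplanes with $|t|\le3R$.

Put $K=\lfloor\log_2(N/m)\rfloor$. In round $\ell=0,\dots,K-1$, take $n_\ell=\lfloor2^{\ell-K}n\rfloor$ fresh users from the third group, and form the affine predictor
$$\mathcal L^\ell_{ij}(y,Q')=q'(y_i^\ell,y_j^\ell)+\nabla q^0(y_i^0,y_j^0)\cdot(y_i-y_i^\ell,\ y_j-y_j^\ell).$$
Let $(y^{\ell+1},Q^{\ell+1})$ minimize $n_\ell^{-1}\sum\mathbf 1_{\mathcal E}(i,j)(Y-\mathcal L^\ell_{ij})^2$ over $\mathcal C$, to accuracy $1/N$. Output $\hat x=y^K$ and the population $\hat\mu$ of $Q^K$. If $\mathcal C$ is empty, output the initial estimates.

The search in Step 2 has $e^{O(k\log k)}=m^{o(1)}$ candidates. Each round of Step 4 is a convex quadratic program of size $N^{O(d)}$. For fixed $d$, the estimator thus uses polynomially many arithmetic operations and evaluations of $\Phi$ and $\Phi'$.

**Recovery Guarantees:** Write $S\hat\mu$ for the image of $\hat\mu$ under a map $S$, and $Q_{S\hat\mu}$ for its halfspace mass function.

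**Theorem 5.2.** *(Recovery) Fix a model satisfying Assumption 1, and fix $A>1$. Let $m\to\infty$ with $N/(m\log m)\to\infty$ and $N\le m^A$. There is $\tau_0>0$, depending on the model and $A$, such that for every fixed $\tau\in(0,\tau_0]$ there are random similarities $S$ with*
$$\|S\hat x-x\|+\|Q_{S\hat\mu}-Q\|_{\mathcal K}=O_P\big(\sqrt{m/N}\big),\qquad \mathrm{TV}(S\hat\mu,\mu)=o_P(1).$$

**Theorem 5.3.** *(Lower bound) In the same regime, let $\gamma=\sqrt{m/N}$ if $d\ge3$, and $\gamma=\sqrt{m/(N\log m)}$ if $d=2$. For every $\beta>0$ there is $c>0$ such that, for all large $m$, every estimator $\hat x$ satisfies*
$$\Pr\Big(\inf_S\|S\hat x-x\|<c\gamma\Big)\le\beta .$$
*This holds even if the estimator is given $\rho$ and $P$.*

## 6 CONCLUSIONS AND FUTURE WORK

Under Assumption 1, single anonymous comparisons suffice to learn the items together with the population. For $d\geq3$, the items are located as accurately, up to a constant, as if the population were known. It would be valuable to determine how the constants depend on $d$, to find the optimal total variation rate for the population, and to treat Bradley–Terry noise.

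# Supplementary Materials

## A Limitations

The constants in the upper bounds, including $\tau_0$ and the required size of $m$, come from compactness and are not explicit. The estimator establishes polynomial complexity in fixed dimension. It is not proposed as a practical method, and we report no experiments. Noiseless answers from an arbitrary population are not covered. We estimate $\mu$, and do not separate ideal points from individual noise levels.

## B Proofs

Write $\operatorname{dir}v=v/|v|$. We often use two facts. A nonzero real analytic function on a connected open set has a null zero set. Since $d\ge2$, removing finitely many points from a connected open set leaves it connected.

### B.1 Centroids and reflections

Let $Q\in\mathcal Q_L$. It is real analytic. Differentiating (1) gives $dQ=w\,(dt-\bar u\cdot d\theta)$, where $w>0$ and $\bar u$ is a weighted mean of ideal points. Put $z=t\theta+\bar u-(\theta\cdot\bar u)\theta$, which is the centroid of $\mu$ on the hyperplane. Since $\theta\cdot d\theta=0$,
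$$dQ=w\,(dt-z\cdot d\theta),\qquad z(-\theta,-t)=z(\theta,t),\qquad|z(\theta,t)-t\theta|\le L.\tag{3}$$
Write $z(a,b)=z(h(a,b))$. This point is equidistant from $a$ and $b$. For $(\theta,t)=h(a,b)$ and fixed $v$,
$$t-\theta\cdot v=\frac{|b-v|^2-|a-v|^2}{2|a-b|}.$$
The numerator vanishes at $v=z(a,b)$. Differentiating and using (3), we obtain
$$\nabla_aq=\frac{w\,(z-a)}{|a-b|},\qquad\nabla_bq=\frac{w\,(b-z)}{|a-b|}.\tag{4}$$

**Lemma 1.**

(a) *A set of hyperplanes is bounded if and only if $Q$ stays away from $0$ and $1$ on it. For fixed $a$, $|b_n|\to\infty$ if and only if $q(a,b_n)\to1$.*

(b) *If $\theta$ maximizes $Q(\theta,\theta\cdot x)$, then $z(\theta,\theta\cdot x)=x$. In particular, $z$ maps onto $\mathbb R^d$.*

(c) *If $a\ne a'$, then $q(a,b)\ne q(a',b)$ for almost every $b$.*

(d) *For every $a$ and every nonzero polynomial $p$, $p(z(a,b))\ne0$ for almost every $b$.*

(e) *$\mathcal Q_L$ is compact for locally uniform convergence of all derivatives. If $Q_n\in\mathcal Q_L$ tends to $Q$ in $L^2(\mathcal K)$, then it converges in this sense, and $\mathrm{TV}(\mu_n,\mu)\to0$.*

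*Proof.* Part (a) follows from (1). In (b), stationarity and (3) show that $x-z$ is parallel to $\theta$, while both points lie in the hyperplane.

For (c), take $b=2a'-a$. The two bisectors have the same normal and different offsets, so the analytic function $q(a,\cdot)-q(a',\cdot)$ is not identically zero.

If (d) failed, $p\circ z$ would vanish on all hyperplanes missing $a$, and hence on all hyperplanes. This contradicts (b).

For (e), weak convergence of mixing distributions on the compact set $\Theta_L$ gives locally uniform convergence of all derivatives of (1). It also gives pointwise convergence of densities, and hence convergence in total variation. A subsequential limit that agrees with $Q$ on $\mathcal K$ equals $Q$, by analyticity. ∎

Call a $C^1$ function $F:\mathbb R^d\times\mathbb S^{d-1}\to\mathbb R$ *invariant* if
$$F(a,\operatorname{dir}(a-z))=F(b,\operatorname{dir}(b-z))\qquad\text{for all }a\ne b,\text{ where }z=z(a,b).$$

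**Lemma 2.** *Every bounded set lies in a convex body $D$ with the following property. For every invariant $F$, the set $\{F(x+s\omega,\omega):x\in D,\ |\omega|=1\}$ does not depend on $s\ge0$.*

*Proof.* Take $D=\{x:\max_\theta Q(\theta,\theta\cdot x)\le1-c\}$. It is a compact intersection of halfspaces, and for small $c>0$ it contains any given ball. At $x\in\partial D$ the maximum equals $1-c$, and a maximizer is an outer normal. At almost every boundary point the outer normal $\nu$ is unique, so $z(\nu,\nu\cdot x)=x$ by Lemma 1(b).

Let $\omega^*=\omega-2(\omega\cdot\nu)\nu$. If $s>0$ and $\omega^*\neq\omega$, the bisector of $x+s\omega$ and $x+s\omega^*$ is the tangent hyperplane at $x$. Hence $F(x+s\omega,\omega)=F(x+s\omega^*,\omega^*)$. For every smooth $\chi$, the divergence theorem gives
$$\frac d{ds}\int_{\mathbb S^{d-1}}\!\int_D\chi(F(x+s\omega,\omega))\,dx\,d\omega=\int_{\partial D}\int_{\mathbb S^{d-1}}\chi(F(x+s\omega,\omega))\,(\omega\cdot\nu)\,d\omega\,dx=0,$$
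because the last integrand is odd under $\omega\mapsto\omega^*$. So the law of $F(x+s\omega,\omega)$, for uniform $(x,\omega)$, does not depend on $s$. Its support is the stated set. ∎

### B.2 Proof of Proposition 1

**Extension to $\mathbb R^d$.** Let $Z$ be the set of $(b,y)\in\mathbb R^d\times\mathbb R^d$ such that
$$q(a,b)=q'(\varphi(a),y)\quad\text{for all }a\in\Omega\text{ with }a\ne b\text{ and }\varphi(a)\ne y.\tag{5}$$
It is closed and contains the graph of $\varphi$. By Lemma 1(a), along any sequence in $Z$, one coordinate tends to infinity if and only if the other does.

Fix $(b,y)\in Z$. By (4) and Lemma 1(d), some $d$ of the equations (5) have linearly independent gradients in $b$. Thus, near $(b,y)$, every $(b',y')\in Z$ satisfies $b'=\psi(y')$ for an analytic map $\psi$. Countably many such neighborhoods cover $Z$, and analytic maps of $\mathbb R^d$ send null sets to null sets. Since $\Omega$ is not null, neither is $\varphi(\Omega)$.

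Lemma 1(c) and (d) therefore apply in both coordinates. They show that $Z$ is the graph of an injective map, which is continuous and has a closed domain by the first paragraph. They also show that this map agrees, on a ball $U$ around each point of its domain, with an analytic map $\zeta$. We take $U$ small enough that $\psi\circ\zeta$ is defined.

Suppose that $U$ meets the interior of the domain. Then $\psi\circ\zeta$ is the identity on an open subset of $U$, and so on all of $U$. For each $a$, the equation $q(a,b')=q'(\varphi(a),\zeta(b'))$ is analytic on $U$ minus at most two points, and it holds on an open subset. Hence $U$ lies in the domain. The interior of the domain is thus closed and nonempty, so it is $\mathbb R^d$.

The extended map, still called $\varphi$, is an injective proper local diffeomorphism. It is therefore an analytic diffeomorphism of $\mathbb R^d$. By analyticity, $q'(\varphi(a),\varphi(b))=q(a,b)$ for all $a\ne b$.

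**An invariant function.** Let $G_a=D\varphi(a)^{-\top}$, $z=z(a,b)$ and $z'=z'(\varphi(a),\varphi(b))$. The chain rule and (4) give a single $\lambda>0$ with
$$G_a(a-z)=\lambda(\varphi(a)-z'),\qquad G_b(b-z)=\lambda(\varphi(b)-z').\tag{6}$$
Taking norms shows that $F(a,\omega)=|G_a\omega|$ is invariant.

**Behavior at infinity.** By Lemma 2, the affine maps $T_a(v)=G_a(a-v)/|a|$ have bounded coefficients for $|a|\ge1$. Take any sequence with $|a_n|\to\infty$, $T_{a_n}\to T$, $\operatorname{dir}a_n\to\omega$ and $\operatorname{dir}\varphi(a_n)\to\omega'$.

Fix $h=(\theta,t)$ with $\theta\cdot\omega\ne0$, and let $b_n$ be the reflection of $a_n$ in $h$. The bisectors of $\varphi(a_n)$ and $\varphi(b_n)$ are bounded by Lemma 1(a), and so are their centroids. By (6), $T(z(h))$ lies on the ray $[0,\infty)\omega'$. By continuity and Lemma 1(b), the whole image of $T$ lies on this ray. So $T$ is constant, and we conclude that $G_a/|a|\to0$.

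Consequently $F(a,\operatorname{dir}(a-v))=\alpha(a)+o(1)$ as $|a|\to\infty$, uniformly for bounded $v$, where $\alpha(a)=F(a,\operatorname{dir}a)$.

Now let $|a|,|b|\to\infty$ with $|a|-|b|$ bounded. If $|a-b|\ge|a|/2$, the bisector stays bounded, and invariance gives $\alpha(a)-\alpha(b)\to0$. Otherwise we get the same conclusion by comparing both points with $-a$.

The diameter of the set in Lemma 2 therefore tends to zero as $s\to\infty$, so $F$ is constant. Then $\varphi$ and $\varphi^{-1}$ are Lipschitz with reciprocal constants, and $\varphi$ is a similarity. Finally, $\varphi\mu$ and $\mu'$ agree on every halfspace, so they are equal. ∎

### B.3 Proof of Proposition 2

**Eliminating the population.** The map $h$ is a submersion, so the smooth function $Dq[\xi]$ is locally constant on its fibers in the given open set. The pairs $a_s=z+s(a-z)$, $b_s=z+s(b-z)$ lie in one fiber. By (4), the quantity $\xi(a_s)\cdot(a-z)-\xi(b_s)\cdot(b-z)$ is constant near $s=1$. Define the quadratic form $E_a(v)=v\cdot D\xi(a)v$. Differentiating in $s$ gives
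$$E_a(a-z)=E_b(b-z),\qquad z=z(a,b).\tag{7}$$

**Extension to $\mathbb R^d$.** Call a quadratic form $T$ *compatible at $a$* if $T(a-z(a,b))=E_b(b-z(a,b))$ for all $b\in B\setminus\{a\}$. Fix any $a_0\in\mathbb R^d$. By Lemma 1(d), some $d(d+1)/2$ of these equations form a nonsingular system on a ball $U$ around $a_0$. Its solution $T_a$ is analytic in $a$.

If compatible forms exist on an open subset of $U$, they equal $T_a$ there. Each compatibility equation is analytic in $a$, so $T_a$ is then compatible throughout $U$. Moreover, $E_a$ is compatible at the interior points of $\Omega$ at distance greater than $\delta$ from $B$. By connectedness, there is an analytic field of compatible forms on all of $\mathbb R^d$.

By (7) and Lemma 1(d), this field equals $E$ on $\operatorname{int}\Omega$, so we also call it $E$. By analyticity, (7) holds for all $a\ne b$.

**The strain is constant along lines.** Define the cubic form $H_a(v)=\frac d{ds}E_{a+sv}(v)\big|_{s=0}$. We prove that $H=0$.

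By (7), $E_{a_s}(a-z)=E_{b_s}(b-z)$ for all $s>0$. Differentiating shows that $H$ satisfies (7) as well. So $E_a(\omega)$ and $H_a(\omega)$ are both invariant. By Lemma 2, the polynomials
$$f_a(v)=H_a(a-v)/|a|^3,\qquad|a|\ge1,$$
have bounded coefficients. Let $\mathcal F$ be the bounded set of their limits as $|a|\to\infty$. If $\mathcal F=\{0\}$, the set in Lemma 2 shrinks to $\{0\}$ as $s\to\infty$, and hence $H=0$.

Suppose instead that $\mathcal F\neq\{0\}$. Let $k\ge0$ be the largest degree of a nonzero member. Choose $f=\lim f_{a_n}$ of degree $k$, with leading homogeneous part $g\ne0$, and with $\operatorname{dir}a_n\to\omega$.

*Claim. If $a_n'-a_n\to v_0$ and $f_{a_n'}\to\tilde f$ along a subsequence, then the part of $\tilde f$ of degree $k$ is also $g$.*

Fix $(\theta,t)$ with $\theta\cdot\omega<0$, and put $b_n=a_n+2(t-\theta\cdot a_n)\theta$. Then $h(a_n,b_n)=(\theta,t)$ for large $n$, and $|b_n|^2=|a_n|^2+4t(t-\theta\cdot a_n)$. It follows that
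$$\frac{|b_n|}{|a_n|}\to1,\qquad h(a_n',b_n)\to(\theta,t+t_0),\qquad\text{where }t_0=\frac{\omega\cdot v_0}{2\,\theta\cdot\omega}.$$
Let $f^t\in\mathcal F$ be a subsequential limit of $f_{b_n}$. Passing to the limit in (7) for $H$, we get
$$f(z(\theta,t))=f^t(z(\theta,t)),\qquad\tilde f(z(\theta,t+t_0))=f^t(z(\theta,t+t_0)).$$
Now let $t\to\infty$. Since $t_0$ does not depend on $t$, (3) shows that both centroids equal $t\theta+O(1)$. The polynomials $f^t$ have bounded coefficients and degree at most $k$, so the two right sides differ by $o(t^k)$. Dividing by $t^k$ shows that the degree $k$ parts of $f$ and $\tilde f$ agree at $\theta$. This holds on an open hemisphere, which proves the claim.

Every such $\tilde f$ is thus $g$ plus lower order terms with bounded coefficients. Take $v$ to be a large multiple of a point where $g\ne0$. After changing the sign of $\xi$ if necessary, there is $c>0$ with $\tilde f(v)\ge c$ for all these $\tilde f$. Put $\omega_n=\operatorname{dir}(a_n-v)$. For each fixed $s_0>0$, compactness and the claim give
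$$\liminf_n\ \min_{0\le s\le s_0}H_{a_n+s\omega_n}(\omega_n)\ge c .$$
Integrating in $s$,
$$\liminf_n\big[E_{a_n+s_0\omega_n}(\omega_n)-E_{a_n}(\omega_n)\big]\ge cs_0 .$$
Both points lie on the ray from $v$ in direction $\omega_n$. So Lemma 2 bounds the left side independently of $s_0$. This contradiction proves $H=0$.

**Conclusion.** On $\Omega$, the equation $H=0$ reads
$$\partial_i\partial_j\xi_k+\partial_j\partial_k\xi_i+\partial_k\partial_i\xi_j=0 .$$
Given four indices, consider the four third derivatives in which one index selects the component and the other three differentiate. Any three of these sum to zero, so all four vanish. Hence $\xi(x)=\xi_0+\xi_1x+\xi_2(x)$, with $\xi_2$ homogeneous quadratic. The equation $H=0$ becomes $x\cdot\xi_2(x)=0$. By analyticity, $E$ is the strain of this polynomial on all of $\mathbb R^d$.

Letting $s\to0$ in $E_{a_s}(a-z)=E_{b_s}(b-z)$ shows that the form $E_{z(\theta,t)}$ is preserved by reflection in $\theta^\perp$. So $\theta$ is an eigenvector of $D\xi+D\xi^\top$ at $z(\theta,t)$. Divide by $t$, let $t\to\infty$ and use (3). This shows that $(D\xi_2(\theta)+D\xi_2(\theta)^\top)\theta$ is parallel to $\theta$.

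Homogeneity gives $D\xi_2(\theta)\theta=2\xi_2(\theta)$. Differentiating $x\cdot\xi_2(x)=0$ gives $D\xi_2(\theta)^\top\theta=-\xi_2(\theta)$. Thus $\xi_2(\theta)$ is both parallel and orthogonal to $\theta$, and $\xi_2=0$. Every $\theta$ is now an eigenvector of $\xi_1+\xi_1^\top$. This matrix is therefore scalar, and $\xi\in\mathfrak s$. ∎

### B.4 Proof of Theorem 5.1

Suppose the theorem fails. Then there is a sequence of instances with $m\to\infty$ and $\tau_1\to0$ along which
$$\varepsilon:=\|y-x\|+\|Q'-Q\|_{\mathcal K}\ge m^{-A},\qquad\Delta(y,Q')/\varepsilon\to0 .$$
Define $\xi_m(a)=(y_i-x_i)/\varepsilon$ for $a\in\Omega_i$, and $\eta_m=(Q'-Q)/\varepsilon$. Then
$$\|\xi_m\|_{L^2(\rho)}+\|\eta_m\|_{\mathcal K}=1.\tag{8}$$
By Lemma 1(e), $Q'\to Q$ with all derivatives.

**Passing to the continuum.** We first bound $\nabla\eta_m$. Let $s=m^{-1/(4d(d+1))}$, and consider a ball of radius $s$ centered in $\mathcal K$. Since $\mathcal K$ is the region between two separated Lipschitz graphs over the sphere, this ball contains a ball of radius $cs$ inside $\mathcal K$.

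Derivatives of $\eta_m$ of order $p$ are bounded by $C_pm^A$. For a large fixed $p$, the function $\eta_m$ is therefore within $1$ in $C^1$ norm, on the larger ball, of its Taylor polynomial of degree $p-1$ in a coordinate chart. By (8), this polynomial has bounded $L^2$ norm on the smaller ball. Equivalence of norms on polynomials of fixed degree gives
$$|\nabla\eta_m|\le Cs^{-1-d/2}\le Cm^{1/(4d)}\quad\text{within distance }s\text{ of }\mathcal K.\tag{9}$$

Let $\mathcal G=\{(a,b)\in\Omega^2:|a-b|\ge\delta,\ h(a,b)\in\mathcal K\}$. If $(a,b)\in\mathcal G\cap(\Omega_i\times\Omega_j)$, then $|x_i-x_j|\ge\delta/2$, and $h(x_i,x_j)$ is within $Cm^{-1/(2d)}$ of $h(a,b)$. By (9) and the mean value theorem, uniformly on $\mathcal G$,
$$\frac{q'(y_i,y_j)-q(x_i,x_j)}\varepsilon=Dq[\xi_m](a,b)+\eta_m(h(a,b))+o(1)\big(1+|\xi_m(a)|+|\xi_m(b)|\big).$$
Since $\rho\ge1/R$ and $\Delta/\varepsilon\to0$, we obtain
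$$Dq[\xi_m]+\eta_m\circ h\to0\quad\text{in }L^2(\mathcal G).\tag{10}$$

For fixed $a$, the substitution $b\mapsto h(a,b)$ has $db=2|a-b|^{d-1}d\theta\,dt$. Every hyperplane in $\mathcal K$ passes through the center of a ball of radius $2\delta$ contained in $\Omega$. Hence, for all $\eta$,
$$c\|\eta\|_{\mathcal K}\le\|\eta\circ h\|_{L^2(\mathcal G)}\le C\|\eta\|_{\mathcal K}.\tag{11}$$

**Strong convergence.** Pass to a subsequence with weak $L^2$ limits $\xi_m\rightharpoonup\xi$ and $\eta_m\rightharpoonup\eta$. Choose a smooth $\chi(a,b)\ge0$ that is positive exactly when $b\in B$ and $|a-b|>\delta$. For $a\in\Omega$, all such pairs lie in $\mathcal G$. Multiply (10) by $\chi\nabla_aq$ and integrate in $b$. This gives
$$J(a)\xi_m(a)+\int_\Omega K_1(a,b)\xi_m(b)\,db+\int_{\mathcal K}K_2(a,h)\eta_m(h)\,dh\to0\quad\text{in }L^2(\Omega),\tag{12}$$
where $J(a)=\int\chi\,\nabla_aq\,\nabla_aq^\top db$.

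The matrix $J$ is smooth, and it is positive definite by (4) and Lemma 1(d). The kernel $K_2$ comes from the substitution above. Both kernels are smooth, because $\chi$ vanishes near the diagonal. The two integral operators are therefore compact. It follows from (12) that $\xi_m\to\xi$ strongly and that $\xi$ is smooth.

By (10) and (11), $Dq[\xi]=-\eta\circ h$ almost everywhere on $\mathcal G$. Proposition 2 gives $\xi\in\mathfrak s$. The orthogonality hypothesis passes to the limit as $\int\xi\cdot V\,d\rho=0$ for all $V\in\mathfrak s$, so $\xi=0$. Now (10) and (11) give $\|\eta_m\|_{\mathcal K}\to0$, which contradicts (8). ∎

### B.5 Proof of Theorem 5.2

Limits of random quantities are in probability. Compactness arguments are applied along subsequences on which these limits hold almost surely.

**Step 1.** Let $M_{ij}=q(x_i,x_j)$ for $i\ne j$, and $M_{ii}=0$. Given the items, $\mathbb EW=M$. The summands of $W$ have norm at most $m^2/n$, and their total matrix variance is at most $m^3/n$. The matrix Bernstein inequality (Tropp, 2012) gives
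$$\|W-M\|_{\rm op}=O_P\big(m\sqrt{m\log m/n}\big).$$
For any $M'$ of rank at most $r$, expanding $\|\hat W-W\|_F^2\le\|M'-W\|_F^2$ yields
$$\|\hat W-M\|_F\le\|M'-M\|_F+2\sqrt{2r}\,\|W-M\|_{\rm op}.$$
The last term is $o_P(m)$. The function $q$ is an $L^2(\rho\otimes\rho)$ limit of $[0,1]$-valued step kernels, and $r\to\infty$. So the first term can also be made $o_P(m)$, and $\|\hat W-M\|_F=o_P(m)$.

By Markov's inequality over the choice of anchors, the mean squared error of $\hat W$ tends to zero on the anchor pairs, and also on the anchor columns.

**Step 2.** With probability tending to one, the anchors are at least $k^{-2}$ apart and their rounded true positions satisfy (2). This follows from a union bound, Chebyshev's inequality and the law of large numbers for U-statistics. The candidate mixing distributions can approximate $P$ weakly. The minimum in Step 2 therefore tends to zero, and so
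$$\operatorname{avg}_{i\ne j}\big(q^0(y_i,y_j)-q(x_i,x_j)\big)^2\to0 .$$

Take a subsequence along which $Q^0\to Q'$ and the empirical law of the anchor points $(x_i,y_i)$ converges to some $\pi$. The first marginal of $\pi$ is $\rho$. The second has no atoms, by the last constraint in (2). By continuity, $q(a,b)=q'(a',b')$ for all $(a,a'),(b,b')\in\operatorname{supp}\pi$ with $a\ne b$ and $a'\ne b'$.

If $(a,a')$ and $(\tilde a,a')$ are both in the support, then $q(a,\cdot)=q(\tilde a,\cdot)$ almost everywhere on $\Omega$. So $a=\tilde a$ by Lemma 1(c). Every map $\varphi$ on $\Omega$ whose graph lies in the support is thus injective, and is a similarity by Proposition 1. Two similarities cannot differ at just one point, so the support is the graph of a single similarity. It is orthogonal, by (2) and the normalization of $\rho$.

This applies to every subsequence. Hence, after a random orthogonal change of coordinates, $Q^0\to Q$, and the empirical law of the anchor points tends to the law $\pi_0$ of $(b,b)$ with $b\sim\rho$.

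**Step 3.** Let $\pi_m\to\pi_0$ weakly, and let $a_m\in\Omega$ and $v_m\in B(0,2R)$. Then
$$\int\big(q^0(v_m,b')-q(a_m,b)\big)^2d\pi_m(b,b')\to0\quad\Longleftrightarrow\quad v_m-a_m\to0.\tag{13}$$
Indeed, if $a_m\to a$ and $v_m\to v$ along a subsequence, the integral tends to $\int(q(v,b)-q(a,b))^2d\rho(b)$. By Lemma 1(c), this vanishes exactly when $v=a$.

Apply (13) to the anchors. All but $o(m)$ rows of $\hat W$ have mean squared error $o(1)$ on the anchor columns, and $\tilde y_i-x_i=o(1)$ for these rows. So the empirical law of all the points $(x_i,\tilde y_i)$ tends to $\pi_0$.

With probability tending to one, every item is the first member of at least $n/(2m)\gg\log m$ pairs in the second group. Apply Hoeffding's inequality with a union bound over items and grid points. Uniformly, the average loss of item $i$ at a grid point $v$ is
$$\operatorname{avg}_{j\ne i}\big(q^0(v,\tilde y_j)-q(x_i,x_j)\big)^2+c_i+o(1),$$
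where $c_i$ does not depend on $v$. A second use of (13) gives $\max_i|y_i^0-x_i|\to0$.

**Alignment.** Let $S$ minimize $\|Sy^0-x\|$ over similarities. The covariance of $\rho$ is nonsingular, so with probability tending to one $S$ exists, and it tends to the identity in the present coordinates. Its first-order conditions are
$$\sum_i(S^{-1}x_i-y_i^0)\cdot V(y_i^0)=0\qquad(V\in\mathfrak s).$$
We now transform all fitted objects by $S$. With probability tending to one, $\mathcal C$ then contains a point $(x,\tilde Q)$, where $\tilde Q$ is a grid approximation of $Q$ with error $O(1/N)$. For small $\tau$, every point of $\mathcal C$ satisfies the hypotheses of Theorem 5.1. Also, $\mathcal E$ contains every pair that appears in $\Delta$. We work on this event, and assume that $x$ is well spread.

**Step 4.** Let $\|f\|_{\mathcal E}^2=\mathbb E[\mathbf 1_{\mathcal E}f_{ij}^2]$ for a uniformly random pair $(i,j)$. For $(y,Q')\in\mathcal C$, we have $|Q'-Q^0|\le2\tau$ on $\{|t|\le2R\}$. Second derivatives are uniformly bounded, so the first derivatives differ by at most $C\sqrt\tau$. For small $\tau$, pairs in $\mathcal E$ stay at least $\delta/8$ apart. The mean value theorem gives
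$$\big\|\mathcal L^\ell(y,Q')-(q'(y_i,y_j))_{ij}\big\|_{\mathcal E}\le C\sqrt\tau\,\|y-y^\ell\|\qquad\text{on }\mathcal C.\tag{14}$$

Condition on the items and on all data used before round $\ell$. The predictors $\mathcal L^\ell(\mathcal C)$ form a uniformly bounded convex class on $\mathcal E$. On a bounded interval, $\Phi$ is within $1/N$ of a polynomial of degree $O(\log N)$. The class is therefore within $1/N$, uniformly, of a linear space of dimension $md+O(\log^{d+1}N)\le Cm$.

Let $f^*$ be the $\|\cdot\|_{\mathcal E}$-projection of $M$ onto the class, and let $\hat f$ be the fitted predictor. Take $s\ge\sqrt{m/n_\ell}$. If $\|\hat f-f^*\|_{\mathcal E}>s$, convexity gives a predictor at distance exactly $s$ from $f^*$ whose empirical excess loss is at most $1/N\le s^2/2$. Its expected excess loss is at least $s^2$.

By symmetrization and contraction, the largest deviation between empirical and expected excess loss within distance $s$ of $f^*$ has mean at most $Cs\sqrt{m/n_\ell}$. Here we use that the $L^2$ ball of radius $s$ in a space of dimension $p$ has Rademacher complexity at most $s\sqrt{p/n_\ell}$. By Markov's inequality,
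$$\Pr\big(\|\hat f-f^*\|_{\mathcal E}>s\big)\le C\sqrt{m/n_\ell}\,/s .$$

Fix $\lambda\ge1$ and take $s_\ell=\lambda2^{K-\ell}\sqrt{m/n_\ell}$. With probability at least $1-C/\lambda$, we have $\|\hat f-f^*\|_{\mathcal E}\le s_\ell$ in every round. Put $\varepsilon_\ell=\|y^\ell-x\|+\|Q^\ell-Q\|_{\mathcal K}$. Comparing $f^*$ with $\mathcal L^\ell(x,\tilde Q)$ and using (14), we get
$$\|\hat f-M\|_{\mathcal E}\le C\sqrt\tau\,\varepsilon_\ell+Cs_\ell .$$
Now apply (14) at $(y^{\ell+1},Q^{\ell+1})$, and then Theorem 5.1. Since $m^{-A}\le s_\ell$,
$$\varepsilon_{\ell+1}\le C\sqrt\tau\,(\varepsilon_\ell+\varepsilon_{\ell+1})+Cs_\ell ,$$
with $C$ independent of $\tau$. For small $\tau_0$, this yields $\varepsilon_{\ell+1}\le\varepsilon_\ell/4+Cs_\ell$. We have $s_\ell\le C\lambda2^{3(K-\ell)/2}\sqrt{m/N}$ and $2^{3/2}<4$. Summing the recursion,
$$\varepsilon_K\le4^{-K}\varepsilon_0+C\lambda\sqrt{m/N}\le C'\lambda\sqrt{m/N}.$$
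As $\lambda$ is arbitrary, this is the stated rate. Lemma 1(e) gives convergence in total variation. ∎

### B.6 Proof of Theorem 5.3

Let $\mathbb P_x$ be the law of the data given the items. Round each $x_i$ to a grid of mesh $\gamma$. This produces one of at most $(C/\gamma)^{md}$ configurations $\tilde x$.

All the win rates involved lie in a fixed compact subinterval of $(0,1)$. Rounding changes $q(a,b)$ by at most $C\min(1,\gamma/|a-b|)$. Hence
$$\mathbb E\,\mathrm{KL}(\mathbb P_x\|\mathbb P_{\tilde x})\le CN\iint\min\Big(1,\frac{\gamma^2}{|a-b|^2}\Big)d\rho(a)\,d\rho(b)\le Cm,$$
because the integral is $O(\gamma^2)$ for $d\ge3$ and $O(\gamma^2\log m)$ for $d=2$.

The positive part of a log likelihood ratio has mean at most the KL divergence plus one. Let $\bar{\mathbb P}$ be the uniform mixture of the laws $\mathbb P_{\tilde x}$. By Markov's inequality, with probability at least $1-\beta/2$,
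$$d\mathbb P_x/d\bar{\mathbb P}\le(C/\gamma)^{md}e^{Cm/\beta}.\tag{15}$$

Fix an output $\hat x$. Its images under similarities lie in a linear space of dimension at most $d(d+1)$. So, for large $m$, the configurations $x\in\Omega^m$ with $\inf_S\|S\hat x-x\|<c\gamma$ are covered by $(C/(c\gamma))^{d(d+1)}\le e^m$ balls of $\|\cdot\|$-radius $2c\gamma$. By the volume formula for Euclidean balls, each has $\rho^{\otimes m}$-mass at most $(Cc\gamma)^{md}$.

If the data were drawn from $\bar{\mathbb P}$, independently of $x$, the estimator would therefore succeed with probability at most $e^m(Cc\gamma)^{md}$. By (15), its true probability of success is at most
$$\beta/2+e^{m+Cm/\beta}(C^2c)^{md}.$$
This is at most $\beta$ when $c$ is small and $m$ is large. ∎
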